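# Minimax mean squared error for low-order network interference with bounded neighborhood overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix an interaction order $\beta\ge1$ and a Bernoulli assignment probability $p\in(0,1)$. On known directed graphs with $n$ units and in- and out-degree at most $d$, CausalSmith [2026] showed that the minimax mean squared error for the total treatment effect has order $B^2\min\{1,dA_d/n\}$. Here $B$ bounds either the outcomes or their coefficient mass, $A_d\asymp d^k$ is the score energy of a neighborhood, and $k\in\{\beta-1,\beta\}$ is the exposed order. This paper determines how far the leading factor $d$ can be reduced when neighborhoods overlap less. If distinct units share at most $c$ in-neighbors, the minimax risk over such graphs has order

$$B^2\min\Big\{1,\frac{A_d+dA_c}{n}\Big\}$$

for all $1\le c\le d\le n$ and both outcome classes, with constants depending only on $(\beta,p)$.

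The rate is attained by clipping an unbiased linear estimator whose weights use assignments outside each unit's neighborhood. For linear estimators, distant assignments are necessary. On explicit regular graphs, with $c\mid d$ and $n$ a large multiple of $d^{d/c}$, every linear estimator whose weights look only $L$ steps away has risk at least of order $B^2d^2A_c/\{c(L+1)^2n\}$. On these graphs SNIPE, the estimator that attains the original frontier, can be suboptimal by a factor of order $d^{1/k}$.

## 1 Introduction

When outcomes are low-order polynomials of the neighbors' treatments, a single Bernoulli experiment gives an unbiased estimate of the effect of treating everyone [Cortez-Rodriguez et al., 2023]. CausalSmith [2026] identified the worst-case precision of such an experiment. Below saturation, the minimax risk is $B^2/n$ times two factors. The first is the energy $A_d$ of one neighborhood. The second is an *overlap charge* $d$, which arises because one assignment can affect $d$ outcomes.

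The lower bound in that paper uses complete blocks, in which $d$ units have exactly the same neighbors. It leaves open how much of the charge is due to degree and how much to this coincidence. Counting shared assignments does not settle the matter. At first order, the relevant count $\sum_l|N_i\cap N_l|$ equals $d^2$ on every $d$-regular graph, even if no two units have more than one neighbor in common.

This paper gives a sharp answer for every fixed $(\beta,p)$, with the same design, estimand and outcome classes. Suppose that distinct neighborhoods share at most $c$ units. The worst-case risks below saturation, in units of $B^2/n$ and up to constants, are as follows.

| Graphs and estimators | Risk | Source |
|---|---|---|
| All graphs of degree at most $d$, all estimators | $d^{k+1}$ | CausalSmith [2026] |
| Overlap at most $c$, SNIPE or the best linear estimator of any fixed range | $d^k+d^2c^{k-1}$ | Theorem 3 |
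| Overlap at most $c$, all estimators | $d^k+dc^k$ | Theorem 1 |

The lower bound in the middle row is proved for $c\mid d$ and $n$ a multiple of $d^{d/c}$.

The last row says that the charge $d$ multiplies only the energy of the intersection of two neighborhoods. It therefore disappears from the worst-case rate exactly when $c=O(d^{1-1/k})$. For additive interference and bounded $c$, the rate improves from $d^2/n$ to $d/n$.

Theorem 1 also allows each neighborhood to have large overlap with $m$ neighborhoods, itself included. The numerator then becomes $mA_d+dA_c$. This is shown to be sharp whenever $m\le c$, $k\ge2$, or $n\ge d^2$.

The estimator adds to each SNIPE score a mean-zero polynomial in the assignments of that unit's *non-neighbors*. Such a term cannot change the expectation, but it can cancel covariance between units. Choosing it is a matrix completion problem. Theorem 2 bounds the operator norm of the best completion at every order, with no logarithmic loss.

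Section 2 reviews related work, Section 3 defines the model, Section 4 states the results, and Section 5 discusses them. The proofs are in the appendices.

## 2 Related work

The low-order model and SNIPE are due to Cortez-Rodriguez et al. [2023]. Eichhorn et al. [2024] extend the estimator to general designs. The closest work is CausalSmith [2026], whose frontier is the case $c=d$ of Theorem 1. Two of its arguments are reused here: the variance inequality for sums of neighborhood functions, and the prior with cosine-squared baselines. The lower half of Theorem 1 applies that prior to new graphs. The upper half and Theorem 3 need different arguments. Kandiros et al. [2026] and Karwa and Airoldi [2026] study minimax problems in which the design is also chosen.

The idea of lowering variance by cancelling large spectral components of the graph is due, in this literature, to Li and Wager [2022]. Their principal-component balancing estimator has error of order $\sqrt{d/n}$ for the indirect effect, under smooth anonymous interference on graphs drawn from a low-rank graphon. Lu et al. [2024] use eigenvector adjustments in an additive model. Borusyak et al. [2026] choose a recentered instrument in a linear exposure model to minimize worst-case approximate variance over Schatten-norm classes of errors. The results here need neither a random graph nor a spectral gap. They allow unit-specific interactions of any fixed order, and the minimax lower bound covers all estimators.

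The completion argument draws on harmonic analysis. Matrix patterns with few four-cycles satisfy Schatten 4-norm inequalities [Harcharras, 1999]. Passing from such inequalities to trace-norm inequalities is a known principle [Haagerup and Musat, 2007; Pisier, 2009]. The first-order case of Theorem 2 belongs to this circle of ideas, and no novelty is claimed for it when $c=m=1$. At higher orders, the completion must also vanish on sets that meet a neighborhood only partly, and two rows can then share very many prescribed positions. The proof handles this using a factorization of Douglas [1966]. The variance calculation uses the fact that bounded low-degree functions have bounded total $L^1$ influence [Bačkurs and Bavarian, 2014; Filmus et al., 2016].

## 3 Setup and assumptions

Throughout, $\beta\ge1$ and $p\in(0,1)$ are fixed, $B>0$, and $1\le c,m\le d\le n$ are integers. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $(\beta,p)$. The population is $V=\{1,\dots,n\}$. A known directed graph $G$ gives each unit $i$ an in-neighborhood $N_i\subseteq V$, which may contain $i$.

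**Assumption 1** (Bernoulli assignment). *The assignments $Z_1,\dots,Z_n$ are independent Bernoulli$(p)$ variables.*

**Assumption 2** (Bounded degree). *Every $N_i$ has at most $d$ elements, and every $j\in V$ lies in $N_i$ for at most $d$ units $i$.*

**Assumption 3** (Bounded overlap). *Call an ordered pair $(i,l)$ close if $|N_i\cap N_l|>c$, allowing $l=i$. For each $i$, at most $m$ pairs $(i,l)$ are close.*

Write $\mathcal G(n,d,c,m)$ for the set of graphs satisfying Assumptions 2 and 3.

**Assumption 4** (Low-order outcomes). *The potential outcomes are fixed functions*

$$Y_i(z)=\sum_{S\subseteq N_i,\ |S|\le\beta}\alpha_{i,S}\prod_{j\in S}z_j .$$

**Definition 1** (Classes and risks). The class $\mathcal M_{\ell_1}(G)$ consists of the outcomes in Assumption 4 whose coefficient mass $\sum_S|\alpha_{i,S}|$ is at most $B$ for every $i$. The larger class $\mathcal M_\infty(G)$ requires only $|Y_i(z)|\le B$ for all $i$ and $z$. The estimand is

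$$\tau=\frac1n\sum_i\{Y_i(\mathbf 1)-Y_i(\mathbf 0)\}.$$

For $\bullet\in\{\ell_1,\infty\}$, set

$$R_\bullet(G)=\inf_{\widehat\tau}\sup_{Y\in\mathcal M_\bullet(G)}\mathbb E(\widehat\tau-\tau)^2,\qquad R^\star_\bullet=\max_{G\in\mathcal G(n,d,c,m)}R_\bullet(G).$$

The infimum is over all measurable functions of $G$, $Z$ and $(Y_i(Z))_{i\in V}$.

**Definition 2** (Score, energy and exposed order). Let $x_j=(Z_j-p)/\sqrt{p(1-p)}$. The products $\chi_S=\prod_{j\in S}x_j$ form an orthonormal basis for functions of $Z$. Put

$$e_r(N)=\sum_{S\subseteq N,\ |S|=r}\chi_S,\qquad \Delta_r=(1-p)^r-(-p)^r,\qquad a_r=\frac{\Delta_r}{\{p(1-p)\}^{r/2}}.$$

The SNIPE score and the energy are

$$g_i=\sum_{r=1}^\beta a_re_r(N_i),\qquad A_s=\sum_{r=1}^\beta a_r^2\binom sr .$$

The exposed order $k$ is the largest $r\le\beta$ with $\Delta_r\ne0$.

Thus $k=\beta-1$ if $p=1/2$ and $\beta$ is even, and $k=\beta$ otherwise. In both cases $A_s\asymp s^k$ for all $s\ge1$. Since $\chi_S(\mathbf 1)-\chi_S(\mathbf 0)=a_{|S|}$, expanding $Y_i$ in the basis gives $\mathbb E[g_iY_i]=Y_i(\mathbf 1)-Y_i(\mathbf 0)$. Hence SNIPE, the estimator $n^{-1}\sum_ig_iY_i(Z)$, is unbiased.

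**Definition 3** (Completions and completed estimators). Consider real matrices whose rows are indexed by units and whose columns are indexed by $k$-subsets of $V$. Let

$$M_{iS}=\mathbf 1\{S\subseteq N_i\},\qquad \Omega=\{(i,S):S\cap N_i\ne\varnothing\}.$$

A *completion* is a matrix $W$ that agrees with $M$ on $\Omega$. Its estimator is

$$\widehat\tau_W=\frac1n\sum_iY_i(Z)\Big(g_i+a_k\sum_{|S|=k,\ S\cap N_i=\varnothing}W_{iS}\chi_S\Big).$$

Each added $\chi_S$ has mean zero and is independent of $Y_i(Z)$, so $\widehat\tau_W$ is unbiased. The choice $W=M$ gives SNIPE.

**Definition 4** (Range). Say that two units are one step apart if their neighborhoods intersect. Let $N_i^{(L)}$ be the union of the $N_l$ over units $l$ at most $L$ steps from $i$. A linear estimator $n^{-1}\sum_iw_i(Z)Y_i(Z)$ has *range $L$* if each $w_i$ depends only on the assignments in $N_i^{(L)}$. It may be biased, and its weights may depend on the whole graph.

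SNIPE has range zero, as do the block-local estimators of CausalSmith [2026].

### 3.1 Discussion of the assumptions

Only Assumption 3 is new. For $m=1$, it says that distinct units share at most $c$ neighbors. It holds automatically when $c=d$, and complete $d$-blocks satisfy it with $c=1$ and $m=d$. In an undirected graph without four-cycles, with a loop added at every unit, distinct neighborhoods share at most three units. A given graph may satisfy the assumption for many pairs $(c,m)$, and the best pair can be used.

## 4 Main results

Theorem 1 gives the frontier. Theorem 2 supplies the weights that attain it, and Theorem 3 shows that linear estimators of bounded range cannot do so in general.

**Theorem 1** (Overlap frontier). *Suppose Assumptions 1 and 4 hold.*

*(a) Let $G\in\mathcal G(n,d,c,m)$, and let $W$ be a completion of least operator norm. Then*

$$\sup_{Y\in\mathcal M_\infty(G)}\mathbb E(\widehat\tau_W-\tau)^2\lesssim B^2\,\frac{mA_d+dA_c}{n}.$$

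*(b) If $m\le c$, or $k\ge2$, or $n\ge d^2$, then*

$$R^\star_{\ell_1}\asymp R^\star_\infty\asymp B^2\min\Big\{1,\frac{mA_d+dA_c}{n}\Big\}.$$

*In particular this holds whenever $m=1$. The rate is attained by $\widehat\tau_W$ clipped to $[-2B,2B]$.*

When overlaps are small, the rate is determined on each individual graph.

**Corollary 1** (No overlap charge). *Suppose Assumptions 1, 2 and 4 hold and every in-degree equals $d$. If distinct neighborhoods share at most $\gamma d^{1-1/k}$ units, where $\gamma\ge1$, then*

$$R_{\ell_1}(G)\asymp R_\infty(G)\asymp B^2\min\{1,A_d/n\},$$

*with constants that may also depend on $\gamma$.*

Theorem 1(b) shows that the exponent $1-1/k$ is the largest for which the worst case over $\mathcal G(n,d,c,1)$ has this order for all $n$.

**Theorem 2** (Completion). *For every integer $k\ge1$, every $G\in\mathcal G(n,d,c,m)$ has a completion with*

$$\|W\|_{\rm op}\le3200\,k^3\sqrt{md^k+dc^k}.$$

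**Theorem 3** (Estimators of bounded range). *Suppose Assumptions 1 and 4 hold.*

*(a) On every $G\in\mathcal G(n,d,c,m)$, the worst-case risk of SNIPE over $\mathcal M_\infty(G)$ is $\lesssim B^2(md^k+d^2c^{k-1})/n$.*

*(b) Let $c\mid d$, and let $n$ be a multiple of $d^{d/c}$. There is a graph $G\in\mathcal G(n,d,c,1)$, with all loops and with all in- and out-degrees equal to $d$, with the following property. For every integer $L\ge0$, every linear estimator $\widehat\tau$ of range $L$ satisfies*

$$\sup_{Y\in\mathcal M_{\ell_1}(G)}\mathbb E(\widehat\tau-\tau)^2\gtrsim B^2\min\Big\{1,\ \frac{d^k}{n}+\frac{d^2c^{k-1}}{(L+1)^2\,n}\Big\}.$$

## 5 Discussion and extensions

The two terms of the frontier come from two simple configurations. If $m$ units share a whole neighborhood, they can behave as a single observation, which gives $mA_d/n$. If $d$ units share $c$ neighbors, they too can behave as a single observation, which gives $dA_c/n$. Under the conditions of Theorem 1(b), no graph in the class is harder than these by more than a constant.

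SNIPE pays for more than these two configurations. A neighborhood can meet about $d^2/c$ others in $c$ units each, and each such pair of scores has covariance $A_c$. The completed estimator pays for only about $d$ of these pairs.

For linear estimators, the saving requires long-range weights. On the graphs of Theorem 3(b), suppose that $c\ge d^{1-1/k}$ and $n\ge d^2c^{k-1}$. The risk at range $L$ then exceeds the minimax risk by a factor $\gtrsim d/\{c(L+1)^2\}$. A rate-optimal linear estimator must therefore have $L+1\gtrsim\sqrt{d/c}$. When $c\asymp d^{1-1/k}$, SNIPE loses a factor of order $d^{1/k}$.

The frontier also changes the condition for uniform consistency. For $m=1$ and fixed $B$, the worst-case risk vanishes exactly when $d^k+dc^k=o(n)$. With bounded overlap this permits $d=o(n^{1/k})$, compared with $d=o(n^{1/(k+1)})$ for unrestricted graphs.

The completion of least norm solves a convex program that depends only on $G$ and $k$. For fixed $k$, the program has size polynomial in $n$, and it does not require a choice of $(c,m)$.

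### 5.1 Limitations and future work

The term $dA_c$ is shown to be necessary using directed graphs. The upper bound applies to undirected graphs too, but its sharpness there is open when that term dominates. Theorem 1(b) leaves out the case where $k=1$, $m>c$ and $n<d^2$ hold together. The graphs in Theorem 3(b) are exponentially large in $d/c$, and no matching upper bound is proved for growing $L$. The numerical constants have not been optimized. Finally, the correction is unbiased only if recorded non-neighbors truly have no effect.

# Appendices

## A Proofs and auxiliary lemmas

For functions of $Z$, $\|f\|_q$ is the $L^q$ norm and $\widehat f(T)=\mathbb E[f\chi_T]$. For a matrix $T$ with singular values $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$, write $\|T\|_{S_q}^q=\sum_r\sigma_r(T)^q$ and $\|T\|_F=\|T\|_{S_2}$. A *restriction* of $T$ is obtained by setting some rows and columns to zero. The classical results used below are stated in Appendix B.

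For a matrix $T$ indexed as in Definition 3, the *star* of $j\in V$ is the set of columns $S$ that contain $j$. Assign the weight

$$m\sum_ST_{iS}^2\ \text{ to row }i,\qquad c\sum_i\sum_{S\ni j}T_{iS}^2\ \text{ to the star of }j.$$

Call $T$ *$t$-light* if all these weights are at most $t^2$. Restrictions of a $t$-light matrix are $t$-light.

For $t>0$, put

$$\phi_t(\sigma)=t^{-1/3}\min\{\sigma,t\}^{4/3},\qquad \Phi_t(T)=\sum_r\phi_t(\sigma_r(T)).$$

Restriction does not increase any singular value, so it does not increase $\Phi_t$. Summing geometric series over $t\le\sigma$ and over $t>\sigma$ gives $\sum_{t\in2^{\mathbb Z}}\phi_t(\sigma)\le2\sigma+\sigma/(1-2^{-1/3})$. Hence

$$\sum_{t\in2^{\mathbb Z}}\Phi_t(T)\le7\|T\|_{S_1}.\tag{1}$$

**Lemma 1** (Light matrices). *Under Assumption 3, if $T$ is supported on $\Omega$ and is $2t$-light, then $\|T\|_F^2\le32k^3\,t\,\Phi_t(T)$.*

*Proof.* Write each column index as $S=\{s_1<\dots<s_k\}$. Decompose $T=\sum_{a=1}^kT^a$, where $T^a$ keeps the entries $(i,S)$ for which $s_a$ is the least element of $S\cap N_i$. Fix $a$, and denote the rows of $T^a$ by $T^a_i$. Then

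$$\|T^a\|_{S_4}^4=\sum_{i,l}\langle T_i^a,T_l^a\rangle^2 .$$

Every row has squared norm at most $4t^2/m$. By Cauchy–Schwarz and Assumption 3, close pairs contribute at most $4t^2\|T^a\|_F^2$.

For the other pairs, let $u_{ij}=\sum_{S:\,s_a=j}(T^a_{iS})^2$, which vanishes unless $j\in N_i$. Since $|N_i\cap N_l|\le c$,

$$\langle T_i^a,T_l^a\rangle^2\le\Big(\sum_{j\in N_i\cap N_l}\sqrt{u_{ij}u_{lj}}\Big)^2\le c\sum_ju_{ij}u_{lj}.$$

The star weights give $c\sum_lu_{lj}\le4t^2$. These pairs therefore also contribute at most $4t^2\|T^a\|_F^2$.

By the triangle inequality in $S_4$ and Hölder's inequality,

$$\|T\|_{S_4}^4\le k^3\sum_a\|T^a\|_{S_4}^4\le8k^3t^2\|T\|_F^2 .$$

So singular values with $\sigma^2>16k^3t^2$ carry at most half of $\|T\|_F^2$. Every other singular value satisfies $\sigma^2\le16k^3\min\{\sigma,t\}^2\le16k^3t\,\phi_t(\sigma)$. Summing proves the claim. $\square$

**Lemma 2** (Douglas factorization). *Suppose $TT^\top\preceq\Sigma_1+\Sigma_2$, with $\Sigma_1$ and $\Sigma_2$ positive semidefinite. Let $\Sigma^+$ be the pseudoinverse of $\Sigma=\Sigma_1+\Sigma_2$, and put $T_a=\Sigma_a\Sigma^+T$. Then $T=T_1+T_2$ and $T_aT_a^\top\preceq\Sigma_a$ for $a=1,2$.*

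*Proof.* The range of $T$ lies in that of $\Sigma$, so $T=\Sigma\Sigma^+T=T_1+T_2$. The inequality $\Sigma_a\preceq\Sigma$ gives $\Sigma_a^{1/2}\Sigma^+\Sigma_a^{1/2}\preceq I$. Hence $T_aT_a^\top\preceq\Sigma_a\Sigma^+\Sigma_a\preceq\Sigma_a$. $\square$

The next lemma converts an operator norm into a variance bound. It is the reason a completion must vanish on sets that meet $N_i$ only partly.

**Lemma 3** (Variance of a completed estimator). *Under Assumptions 1, 2 and 4, every completion $W$ and every $Y\in\mathcal M_\infty(G)$ satisfy*

$$\operatorname{Var}(\widehat\tau_W)\lesssim B^2\,\frac{\|W\|_{\rm op}^2+d^k}{n}.$$

*Proof.* Let $\mathbb E_S$ average over the assignments in $S$ only, so that $\mathbb E_Sf=\sum_{T\cap S=\varnothing}\widehat f(T)\chi_T$. Then $n\widehat\tau_W=a_k\Psi+\sum_i\eta_i$, where

$$\Psi=\sum_{i,S}W_{iS}\,\chi_S\,\mathbb E_SY_i,\qquad \eta_i=Y_i\sum_{1\le r<k}a_re_r(N_i)+a_k\sum_{S\subseteq N_i,\ |S|=k}\chi_S(Y_i-\mathbb E_SY_i).$$

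This identity holds because $W=M$ on $\Omega$, while $\mathbb E_SY_i=Y_i$ off $\Omega$.

*Step 1 (the main term).* Let $U$ be any matrix with columns indexed by $r$-sets, and let the functions $f_i$ have degree at most $\beta$. Then

$$\sum_{i,S}U_{iS}\,\chi_S\,\mathbb E_Sf_i=\sum_{S\cap T=\varnothing}\Big(\sum_iU_{iS}\widehat f_i(T)\Big)\chi_{S\cup T}.$$

Each union arises from at most $\binom{r+\beta}{r}$ pairs $(S,T)$ with $|T|\le\beta$. Apply Cauchy–Schwarz to these pairs, and then the operator norm bound for each fixed $T$. This gives

$$\Big\|\sum_{i,S}U_{iS}\,\chi_S\,\mathbb E_Sf_i\Big\|_2^2\le\binom{r+\beta}{r}\|U\|_{\rm op}^2\sum_i\|f_i\|_2^2.\tag{2}$$

In particular, $\|\Psi\|_2^2\lesssim nB^2\|W\|_{\rm op}^2$.

*Step 2 (influences).* Fix $i$. Write $f=Y_i$, $N=N_i$ and $D_jf=f-\mathbb E_{\{j\}}f$. Let $z^j$ denote $z$ with coordinate $j$ flipped.

For $z\in\{0,1\}^V$ and $J\subseteq N$, evaluate the multilinear polynomial $f$ along the segment $z+u\sum_{j\in J}(z^j-z)$, $0\le u\le1$. The segment stays in the solid cube, so the resulting polynomial in $u$ is bounded by $B$ and has degree at most $\beta$. Its derivative at zero is $\sum_{j\in J}\{f(z^j)-f(z)\}$. By Markov's inequality, this is at most $2\beta^2B$ in absolute value.

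Taking $J$ to be the set of positive differences, and then the set of negative ones, gives

$$\sum_j|D_jf(z)|\le\sum_j|f(z^j)-f(z)|\le4\beta^2B.$$

Hypercontractivity now yields

$$\sum_j\|D_jf\|_2\lesssim\sum_j\|D_jf\|_1\lesssim B.\tag{3}$$

*Step 3 (the remainder).* Let the subscripts $<j$ and $>j$ denote the elements of a set below and above $j$. Telescoping gives $f-\mathbb E_Sf=\sum_{j\in S}\mathbb E_{S_{<j}}D_jf$. Therefore

$$\sum_{S\subseteq N,\ |S|=k}\chi_S(f-\mathbb E_Sf)=\sum_{j\in N}\sum_{r=0}^{k-1}x_j\,e_{k-1-r}(N_{>j})\,\psi_{j,r},$$

where

$$\psi_{j,r}=\sum_{S\subseteq N_{<j},\ |S|=r}\chi_S\,\mathbb E_SD_jf .$$

Inequality (2), with a single row of zeros and ones, gives $\|\psi_{j,r}\|_2\lesssim d^{r/2}\|D_jf\|_2$. By Hölder's inequality and hypercontractivity, the term indexed by $(j,r)$ has $L^2$ norm at most

$$\|x_j\|_\infty\,\|e_{k-1-r}(N_{>j})\|_4\,\|\psi_{j,r}\|_4\lesssim d^{(k-1)/2}\|D_jf\|_2 .$$

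By (3), the second part of $\eta_i$ has norm $\lesssim Bd^{(k-1)/2}$. The first part obeys the same bound because $|Y_i|\le B$. Hence $\|\eta_i\|_2^2\lesssim B^2d^{k-1}$.

*Step 4 (summation).* Each $\eta_i$ depends only on the assignments in $N_i$. A nonempty set $T$ lies in $N_i$ for at most $d$ units $i$, so

$$\operatorname{Var}\Big(\sum_i\eta_i\Big)=\sum_{T\ne\varnothing}\Big(\sum_i\widehat\eta_i(T)\Big)^2\le d\sum_i\|\eta_i\|_2^2\lesssim nB^2d^k .$$

Together with Step 1, this proves the lemma. $\square$

Both lower bounds use the same perturbation. For a nonempty $\Gamma\subseteq V$, let $\bar z_\Gamma$ be the mean of $z$ over $\Gamma$, and set

$$h_\Gamma(z)=\frac{(\bar z_\Gamma-p)^k-\mathbb E(\bar Z_\Gamma-p)^k}{\Delta_k}.$$

This function has degree at most $k$. Coefficient mass is submultiplicative, so its mass is at most $H=2^{k+1}/|\Delta_k|$. Moreover,

$$h_\Gamma(\mathbf 1)-h_\Gamma(\mathbf 0)=1,\qquad\mathbb Eh_\Gamma=0,\qquad\mathbb Eh_\Gamma^2\lesssim|\Gamma|^{-k}.\tag{4}$$

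The last bound follows by integrating Hoeffding's inequality.

**Lemma 4** (Grouped lower bound). *Let $V_1,\dots,V_b$ be disjoint groups containing at least $n/4$ units in total. Suppose that for each $a$ there is a set $\Gamma_a$ of size $s\ge1$ with $\Gamma_a\subseteq N_i$ for all $i\in V_a$. Then $R_{\ell_1}(G)\gtrsim B^2\min\{1,s^k/b\}$.*

The sets $\Gamma_a$ need not be disjoint.

*Proof.* The argument follows CausalSmith [2026]. Draw $U_1,\dots,U_b$ independently from the density $f(u)=(2/B)\cos^2(\pi u/B)$ on $[-B/2,B/2]$. For $0<\delta\le B/(2H)$, define two priors by

$$Y_i=U_a\pm\delta h_{\Gamma_a}\quad(i\in V_a),$$

with $Y_i=0$ outside the groups. Both are supported on $\mathcal M_{\ell_1}(G)$. They have $\tau=\pm\rho\delta$, where $\rho\ge1/4$ is the fraction of units in the groups.

The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/B^2$. Two translates of $f$ at distance $y$ therefore have unhalved squared Hellinger distance at most $\pi^2y^2/B^2$.

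Given $Z$, the data reduce to $b$ independent observations. Squared Hellinger distance is subadditive over products, and $Z$ has the same law under both priors. By (4), the squared distance between the two laws of the data is at most

$$\frac{4\pi^2\delta^2}{B^2}\sum_a\mathbb Eh_{\Gamma_a}^2\lesssim\frac{\delta^2b}{B^2s^k}.$$

Take $\delta$ to be a sufficiently small constant multiple of $B\min\{1,(s^k/b)^{1/2}\}$. The total variation distance is then at most $1/2$, and Le Cam's two-point bound gives risk at least $(\rho\delta)^2/4$. $\square$

## B Verification note

The proofs have not been machine-checked. Besides Hoeffding's inequality, Bertrand's postulate and Le Cam's two-point bound, they use the following classical results.

- **Hypercontractivity** [O'Donnell, 2014, Chapter 10]. If $f$ has degree at most $r$ in independent Bernoulli$(p)$ variables, then $\|f\|_4\le C_p^r\|f\|_2$. Hölder's inequality then gives $\|f\|_2\le C_p^{2r}\|f\|_1$.
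- **Markov's and Bernstein's inequalities** [Borwein and Erdélyi, 1995]. A real polynomial $P$ of degree at most $r$ satisfies $|P'(0)|\le2r^2\max_{[0,1]}|P|$ and $|P'(0)|\le r\max_{[-1,1]}|P|$.
- **Matrix inequalities** [Bhatia, 1997]. Under the entrywise inner product, the operator norm is dual to $\|\cdot\|_{S_1}$, and $\langle T,T'\rangle\le\sum_r\sigma_r(T)\sigma_r(T')$ (von Neumann's inequality). Ordered eigenvalues are monotone under $\preceq$.

## C Proofs of the main results

*Proof of Theorem 2.* Put $K=md^k+dc^k$. It suffices to prove

$$\langle X,M\rangle\le3200\,k^3\sqrt K\,\|X\|_{S_1}\quad\text{for every }X\text{ supported on }\Omega.\tag{5}$$

Indeed, the Hahn–Banach theorem then extends $X\mapsto\langle X,M\rangle$ to all matrices with the same bound. The matrix representing the extension is the required completion. Fix such an $X$.

*Step 1 (peeling).* Let $t$ run downward through the powers of two, and set $X_t=X$ as long as $X$ is $t$-light. Given the $2t$-light matrix $X_{2t}$, round $t$ proceeds as follows. While some row or star of the current matrix has weight above $t^2$, delete it by setting it to zero. Call the result $X_t$. It is a $t$-light restriction of $X$, and it is zero for all small $t$.

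Let $I_t$ be the set of rows deleted in round $t$, and $J_t$ the set of centers of the stars deleted in that round. Put

$$\nu_t=\frac{|I_t|}{m}+\frac{|J_t|}{c}.$$

Let $\mathcal R_t$ be the rectangle formed by the rows that survive round $t$ and the columns first deleted in round $t$. Then

$$X_{2t}-X_t=P_t+Q_t,$$

where $P_t$ is the restriction of $X_{2t}$ to the rows $I_t$, and $Q_t$ is the restriction of $X$ to $\mathcal R_t$. Both are $2t$-light restrictions of $X$, and their supports are disjoint.

Each deleted row removes more than $t^2/m$ from the sum of squared entries, and each deleted star removes more than $t^2/c$. By Lemma 1,

$$t^2\nu_t\le\|P_t\|_F^2+\|Q_t\|_F^2\le64k^3\,t\,\Phi_t(X).$$

Dividing by $t$ and using (1) gives

$$\sum_tt\nu_t\le448k^3\|X\|_{S_1}.\tag{6}$$

Every column of $\mathcal R_t$ lies in a star centered in $J_t$, so we also have

$$\|Q_t\|_F^2\le4t^2|J_t|/c\le4t^2\nu_t.\tag{7}$$

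*Step 2 (deleted rows).* Rows of $P_t$ have norm at most $2t/\sqrt m$, and rows of $M$ have norm at most $d^{k/2}$. Hence

$$\langle P_t,M\rangle\le\frac{2t\,d^{k/2}|I_t|}{\sqrt m}\le2\sqrt K\,t\nu_t.\tag{8}$$

*Step 3 (splitting $M$ on the deleted columns).* Let $M_t$ be the restriction of $M$ to $\mathcal R_t$. Put $\Lambda=M_tM_t^\top$, and let $D_t$ be the diagonal part of $\Lambda$. Write $\Lambda=\Lambda'+\Lambda''$, where $\Lambda'$ keeps the entries at close pairs.

Closeness is symmetric and $\Lambda_{il}\le\sqrt{\Lambda_{ii}\Lambda_{ll}}$. So for every vector $y$,

$$y^\top\Lambda'y\le\sum_{(i,l)\text{ close}}\frac{\Lambda_{ii}y_i^2+\Lambda_{ll}y_l^2}{2}\le m\,y^\top D_ty .$$

The entries of $\Lambda''$ lie in $[0,c^k]$. Their sum counts triples $(i,l,S)$ with $(i,l)$ not close, $S\subseteq N_i\cap N_l$, and $S$ containing some $j\in J_t$. Given $j$, there are at most $d^2$ choices of $(i,l)$, and then at most $c^{k-1}$ choices of $S$. Thus

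$$\|\Lambda''\|_F^2\le c^k\cdot|J_t|\,d^2c^{k-1}\le K^2\nu_t .$$

Let $|\Lambda''|$ be the matrix absolute value of $\Lambda''$, so that $M_tM_t^\top\preceq mD_t+|\Lambda''|$. Lemma 2 gives $M_t=F_t+E_t$ with

$$F_tF_t^\top\preceq mD_t,\qquad\|E_t\|_{S_4}^4\le\|\Lambda''\|_F^2\le K^2\nu_t.\tag{9}$$

The formula in that lemma shows that $F_t$ is supported on $\mathcal R_t$.

*Step 4 (the matrices $F_t$).* The rectangles $\mathcal R_t$ have disjoint column sets. Therefore $F=\sum_tF_t$ satisfies

$$FF^\top=\sum_tF_tF_t^\top\preceq m\sum_tD_t\preceq md^kI .$$

Since $Q_t$ agrees with $X$ on $\mathcal R_t$,

$$\sum_t\langle Q_t,F_t\rangle=\langle X,F\rangle\le\sqrt K\,\|X\|_{S_1}.\tag{10}$$

*Step 5 (the matrices $E_t$).* For $\sigma,y\ge0$, Young's inequality gives

$$\sigma y\le t^{-1/3}\sigma^{4/3}+ty^4\le\phi_t(\sigma)+\sigma^2/t+ty^4 .$$

The second step follows by separating the cases $\sigma\le t$ and $\sigma>t$. Apply this with $\sigma=\sigma_r(Q_t)$ and $y=\sigma_r(E_t)/\sqrt K$, and sum over $r$. Von Neumann's inequality, (7) and (9) give

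$$\langle Q_t,E_t\rangle\le\sqrt K\,\{\Phi_t(X)+5t\nu_t\}.\tag{11}$$

Finally, $X=\sum_t(P_t+Q_t)$ and $\langle Q_t,M\rangle=\langle Q_t,F_t+E_t\rangle$. Adding (8), (10) and (11), and using (1) and (6), yields

$$\langle X,M\rangle\le\sqrt K\,(1+7+7\cdot448k^3)\|X\|_{S_1}.$$

This proves (5). $\square$

*Proof of Theorem 1.* Part (a) follows from unbiasedness, Lemma 3, Theorem 2 and $A_s\asymp s^k$. Since $|\tau|\le2B$, clipping to $[-2B,2B]$ cannot increase the error, and it bounds the squared error by $16B^2$. Together with $R^\star_{\ell_1}\le R^\star_\infty$, this gives the upper bound in (b).

For the lower bound, apply Lemma 4 to two families of graphs. Units outside the groups have empty neighborhoods.

*Shared cores.* Form $\lfloor n/d\rfloor$ groups of $d$ units. Give every unit the first $c$ members of its group as its neighborhood. All degrees are at most $d$, and no pair is close. Lemma 4 gives

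$$R^\star_{\ell_1}\gtrsim B^2\min\{1,dc^k/n\}.\tag{12}$$

*Shared neighborhoods.* Let $d_0=\min\{d,\sqrt n\}$. We show that

$$R^\star_{\ell_1}\gtrsim B^2\min\{1,md_0^k/n\}.\tag{13}$$

If $d_0<2$, this follows from (12), because $m\le d$. Otherwise choose a prime $q\in[d_0/2,d_0]$.

If $m\ge q$, form $\lfloor n/m\rfloor$ groups of $m$ units. Give every unit the first $q$ members of its group as its neighborhood.

If $m<q$, place $\lfloor n/q^2\rfloor$ disjoint copies of the plane $\mathbb F_q^2$ in $V$. In each copy, take the $uq$ lines of $u=\lfloor q/m\rfloor$ parallel classes. Form $uq$ disjoint groups of $m$ points in that copy, and give each group a different one of these lines as its common neighborhood. The groups cover at least half of each copy. In-degrees are at most $q$, and out-degrees are at most $um\le q$.

In both cases, units in different groups share at most one neighbor, so the graph lies in $\mathcal G(n,d,c,m)$. There are at most $n/m$ groups, and they cover at least $n/4$ units. Lemma 4 with $s=q$ gives (13).

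It remains to combine the two bounds.

- If $n\ge d^2$, then $d_0=d$, and (12) and (13) give the claim.
- If $n<d^2$ and $k\ge2$, then $d_0^k\ge n$, and (13) already has order $B^2$.
- If $k=1$ and $m\le c$, then $md\le dc$, and (12) suffices. $\square$

*Proof of Corollary 1.* For the upper bound, apply Theorem 1(a) with $m=1$ and $c=\min\{d,\lfloor\gamma d^{1-1/k}\rfloor\}$, and clip. For the lower bound, apply Lemma 4 with the $n$ singleton groups and $\Gamma_i=N_i$. $\square$

*Proof of Theorem 3.* For (a), the largest row sum of $MM^\top$ bounds its operator norm. Separating the close pairs gives

$$\|M\|_{\rm op}^2\le\max_i\sum_l\binom{|N_i\cap N_l|}{k}\le md^k+c^{k-1}\max_i\sum_l|N_i\cap N_l|\le md^k+d^2c^{k-1}.$$

Now apply Lemma 3 with $W=M$. The rest of the proof concerns (b).

*Step 1 (the graph).* Let $\ell=d/c$, and identify $V$ with disjoint copies of $\mathbb Z_d^\ell$. A *line* in direction $a$ is a set of $d$ points in one copy that agree outside coordinate $a$. There are $n/c$ lines in all, and each point lies on $\ell$ of them.

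Partition $\mathbb Z_d$ into classes $C_1,\dots,C_\ell$ of size $c$. For a line $\lambda$ in direction $a$, define its core by

$$\Gamma_\lambda=\{j\in\lambda:\ j_1+\dots+j_\ell\in C_a\}.$$

Each core has $c$ points, and the cores partition $V$. Set

$$N_i=\bigcup_{\lambda\ni i}\Gamma_\lambda .$$

Then $i\in N_i$ and $|N_i|=d$. A point of $\Gamma_\lambda$ lies in the neighborhoods of exactly the $d$ points of $\lambda$. Two distinct units share $c$ neighbors if they lie on a common line, and none otherwise. So the graph has the stated properties, and within a copy the distance in Definition 4 is Hamming distance.

Lemma 4 with singleton groups gives the term $d^k/n$ for every estimator. It remains to obtain the term involving $L$.

*Step 2 (a polynomial attached to the estimator).* Let $\widehat\tau=n^{-1}\sum_iw_iY_i$ have range $L$, and let $R$ be its worst-case risk over $\mathcal M_{\ell_1}(G)$. Write $h_\lambda=h_{\Gamma_\lambda}$. These functions are independent and centered, with a common variance $v\lesssim c^{-k}$.

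Let $\operatorname{dist}(i,\lambda)$ be the distance from $i$ to the nearest point of $\lambda$, taken to be infinite across copies. If it exceeds $L$, then $\Gamma_\lambda$ is disjoint from $N_i^{(L)}$, and $\mathbb E[w_ih_\lambda]=0$. Define a polynomial of degree at most $L$ by

$$P(\theta)=\frac1n\sum_{(i,\lambda):\ \operatorname{dist}(i,\lambda)\le L}\mathbb E[w_ih_\lambda]\ \theta^{\operatorname{dist}(i,\lambda)}.$$

*Step 3 (small bias forces $P(0)$ to be large).* The outcomes

$$Y_i=\frac{B}{2H\ell}\sum_{\lambda\ni i}h_\lambda$$

belong to $\mathcal M_{\ell_1}(G)$. They have $\tau=B/(2H)$ and $\mathbb E\widehat\tau=BP(0)/(2H\ell)$. If $P(0)<\ell/2$, the squared bias alone gives $R\ge B^2/(16H^2)$, and the claim follows. Assume from now on that $P(0)\ge\ell/2$.

*Step 4 (small variance bounds $P$).* Fix $\theta\in(0,1]$. Independently, declare each direction $a$ *flat* with probability $\theta$. For a flat direction, put $\xi_a(y)=1$ for all $y\in\mathbb Z_d$. For every other direction, let the $\xi_a(y)$ be independent uniform signs. In every copy, set

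$$U_i=\prod_{a=1}^\ell\xi_a(i_a).$$

If the direction of $\lambda$ is flat, let $U_\lambda$ be the common value of $U_i$ on $\lambda$. Otherwise let $U_\lambda=0$. Write $\mathbb E_U$ for expectation over this construction. For $i$ and $\lambda$ in the same copy, independence across directions gives

$$\mathbb E_U[U_iU_\lambda]=\theta^{1+\operatorname{dist}(i,\lambda)},\qquad\mathbb E_UU_\lambda^2=\theta.$$

For each realization, the constant outcomes $Y_i=BU_i$ belong to $\mathcal M_{\ell_1}(G)$ and have $\tau=0$. Hence $\|(B/n)\sum_iU_iw_i\|_2^2\le R$. Also $\|\sum_\lambda U_\lambda h_\lambda\|_2^2=v\sum_\lambda U_\lambda^2$. Cauchy–Schwarz over $(U,Z)$ gives

$$B\theta|P(\theta)|=\Big|\mathbb E_U\mathbb E\Big[\Big(\frac Bn\sum_iU_iw_i\Big)\Big(\sum_\lambda U_\lambda h_\lambda\Big)\Big]\Big|\le\sqrt{R\,v\,\theta\,n/c}.$$

*Step 5 (Bernstein's inequality).* By Step 4, the polynomial $y\mapsto yP(y^2)$ is bounded on $[-1,1]$ by $B^{-1}\sqrt{Rvn/c}$. It has degree at most $2L+1$, and its derivative at zero is $P(0)\ge\ell/2$. Bernstein's inequality therefore gives

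$$R\ge\frac{B^2c\,\ell^2}{4(2L+1)^2\,v\,n}\gtrsim\frac{B^2d^2c^{k-1}}{(L+1)^2\,n}.$$

Together with Step 1, this proves (b). $\square$

## References

Artūrs Bačkurs and Mohammad Bavarian. On the sum of $L_1$ influences. In *IEEE Conference on Computational Complexity*, 2014.

Rajendra Bhatia. *Matrix Analysis*. Springer, 1997.

Kirill Borusyak, Peter Hull, and Evan Munro. Robust signal maximization in spillover experiments. arXiv:2607.18601, 2026.

Peter Borwein and Tamás Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

CausalSmith. Minimax mean squared error for low-order network interference under Bernoulli assignment. Manuscript, August 2026.

Mayleen Cortez-Rodriguez, Matthew Eichhorn, and Christina Lee Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 11(1):20220051, 2023.

Ronald G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society*, 17:413–415, 1966.

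Matthew Eichhorn, Samir Khan, Johan Ugander, and Christina Lee Yu. Low-order outcomes and clustered designs: combining design and analysis for causal inference under network interference. arXiv:2405.07979, 2024.

Yuval Filmus, Hamed Hatami, Nathan Keller, and Noam Lifshitz. On the sum of the $L_1$ influences of bounded functions. *Israel Journal of Mathematics*, 214, 2016.

Uffe Haagerup and Magdalena Musat. On the best constants in noncommutative Khintchine-type inequalities. *Journal of Functional Analysis*, 250, 2007.

Asma Harcharras. Fourier analysis, Schur multipliers on $S^p$ and non-commutative $\Lambda(p)$-sets. *Studia Mathematica*, 137, 1999.

Vardis Kandiros, Christopher Harshaw, and Fredrik Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

Vishesh Karwa and Edoardo M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

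Shuangning Li and Stefan Wager. Random graph asymptotics for treatment effect estimation under network interference. *The Annals of Statistics*, 50(4), 2022.

Xin Lu, Hongzi Li, and Hanzhong Liu. Estimation and inference of average treatment effects under heterogeneous additive treatment effect model. arXiv preprint, 2024.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Gilles Pisier. Remarks on the non-commutative Khintchine inequalities for $0<p<2$. *Journal of Functional Analysis*, 256, 2009.
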